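# Interpretable Matrix Completion: A Short Proof and a Correction of the OptComplete Guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the theorem of Bertsimas and Li that the stochastic cutting plane algorithm OptComplete terminates and finds an optimal solution with exponentially small failure probability. As stated, the theorem is false, and we give counterexamples with two features. After two small corrections to the algorithm, we prove its full conclusion for all sample sizes, with a stronger bound. The proof applies Hoeffding's inequality to the sampled cost at a single optimal point, and needs no concentration of gradients or matrices. For the unchanged algorithm, the same argument gives a guarantee with an explicit bias term.

**Key words:** Matrix Completion, Mixed-Integer Optimization, Stochastic Cutting Planes

## 1. Introduction

Matrix completion asks for the missing entries of a matrix $A\in\mathbb R^{n\times m}$ that is observed on a set $\Omega$. Often each column comes with $p$ known features, collected in $B\in\mathbb R^{m\times p}$. Bertsimas and Li (2018), henceforth BL, explain $A$ by selecting exactly $k$ of these features. With $S_k^p=\{s\in\{0,1\}^p:\sum_j s_j=k\}$, $1\le k\le p$ and $\gamma>0$, their problem is

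$$
\min_{s\in S_k^p}\ \min_{U\in\mathbb R^{n\times p}}\ \frac1{nm}\Big(\sum_{(i,j)\in\Omega}\big((U\operatorname{Diag}(s)B^T)_{ij}-A_{ij}\big)^2+\frac1\gamma\|U\|_F^2\Big).\tag{1}
$$

Eliminating $U$ leaves a convex cost $c(s)$. OptComplete minimizes it by cutting planes, each computed from $g$ random rows and $f$ random columns per row. The main theorem of BL (their Theorem 4) asserts that it stops after a finite number $C$ of steps and finds an optimal solution with probability at least

$$
1-kC\exp\Big(-\frac{Da^4g}{p+k}\Big).\tag{2}
$$

Here $a$ is the convexity parameter of the sampled functions, and $D$ is a constant independent of $C,f,g,k,p$.

The argument of BL seeks to show that each sampled cut is close to the exact cut. We observe that much less is needed. The algorithm stops at a wrong point only if some cut is too high at a fixed optimum $s^*$. Every cut lies below the sampled cost from which it was computed. It therefore suffices to bound the upper tail of one scalar, the sampled cost at $s^*$.

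The paper makes three contributions.

1. We prove finite termination and the bound $1-C\exp(-2a^4g)$, which implies (2), for all $f$ and $g$. This requires two corrections to the algorithm, neither of which has any effect in the absence of sampling.
2. For the unchanged algorithm, we bound the probability of stopping without having visited an optimum by $C\exp(-a^4g/2)$, provided an explicit bias is at most $a^2/2$.
3. We show that the unchanged algorithm can fail with probability one and can run forever. Thus we do not prove the theorem as printed, and no proof of it exists. Neither of our two corrections suffices alone.

Section 2 derives the convex reformulation. Section 3 describes the algorithm and states the guarantees. Section 4 gives the counterexamples, and Section 5 concludes. The guarantees are proved in the appendices.

### Literature

Outer approximation goes back to Duran and Grossmann (1986). The treatment of ridge regression in Section 2 is standard; see Pilanci et al. (2015) and Bertsimas and van Parys (2020).

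BL analyze sampled cuts through a QR factorization, a matrix Chernoff bound, a perturbation bound for inverses, and two layers of concentration for values and gradients. Our numbering and comments refer to the arXiv version of their paper; we have not compared the journal version. Bertsimas and Li (2022) treat general objectives with a sampled stopping test. They assume concentration of values and gradients, and obtain $\epsilon$-optimality with an exponent that degrades with the dimension.

Our ingredients are familiar in stochastic programming. That cuts lie below a sampled objective is basic to stochastic decomposition (Higle and Sen 1991). The closest argument we know is that of Liang et al. (2025), who use this fact to bound the expected overshoot of a multi-cut model at a fixed optimum. The downward bias of a sampled minimum appears in Mak et al. (1999), and exponential bounds in terms of the optimality gap appear in Kleywegt et al. (2002). Imposing exact values at visited binary points follows Laporte and Louveaux (1993). Our contribution is to show that these ideas replace the whole analysis of OptComplete, and to identify the corrections it needs.

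## 2. Interpretable Matrix Completion

In this section, we reprove the reformulation of BL (their Theorem 1), since its two identities are used later. Let $y_i\in\mathbb R^m$ be row $i$ of $A$ with the unobserved entries set to zero. Let $B_i$ be $B$ with the corresponding rows set to zero.

**Theorem 1.** *Problem (1) is equivalent to minimizing over $S_k^p$ the function*

$$
c(s)=\frac1{nm}\sum_{i=1}^n y_i^T\big(I+\gamma B_i\operatorname{Diag}(s)B_i^T\big)^{-1}y_i,
$$

*which is convex on $s\ge0$.*

*Proof.* Take a vector $y$, a matrix $H$ with columns $h_1,\dots,h_p$, and $\rho>0$. For $s\ge0$ put

$$
M=I+\rho H\operatorname{Diag}(s)H^T,\qquad r=M^{-1}y,\qquad \phi(s)=y^Tr=r^TMr.
$$

Since $M\succeq I$, we have $\|r\|^2\le\phi(s)\le\|y\|^2$. Let $M',r'$ correspond to another point $s'$. Expanding the quadratic form in the middle gives

$$
\phi(s')-\phi(s)+\rho\sum_j(h_j^Tr)^2(s'_j-s_j)=(r-r')^TM'(r-r')\ge\|r-r'\|^2.\tag{3}
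$$

That form is nonnegative and $O(\|s'-s\|^2)$. Hence $\phi$ is convex and $\partial_j\phi(s)=-\rho(h_j^Tr)^2$.

For binary $s$, put $Z=H\operatorname{Diag}(s)$ and $u_0=\rho Z^Tr$, so that $y-Zu_0=r$. For every $v$ the cross terms cancel in

$$
\|y-Z(u_0+v)\|^2+\|u_0+v\|^2/\rho=r^TMr+\|Zv\|^2+\|v\|^2/\rho.
$$

Therefore

$$
\phi(s)=\min_u\ \|y-H\operatorname{Diag}(s)u\|^2+\|u\|^2/\rho.\tag{4}
$$

Problem (1) separates over the rows of $U$. Apply (3) and (4) with $(y,H,\rho)=(y_i,B_i,\gamma)$ and sum over $i$. $\square$

## 3. OptComplete and Its Guarantee

In this section, we specify the original and the corrected algorithm and state our results for both.

### 3.1. The Algorithm

A *sample* is a uniformly random list $G$ of $g$ rows and, independently for each entry $i$ of $G$, a uniformly random list $F_i$ of $f\le m$ columns. BL sample without replacement in their text and with replacement in their pseudocode. Our guarantees allow either choice at either stage.

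Let $\alpha_i^F=\phi/f$, where $\phi$ is built from the rows $F$ of $y_i$ and $B_i$, with $\rho=\tilde\gamma$ as specified below. The sampled cost is $\tilde c=\frac1g\sum_{i\in G}\alpha_i^{F_i}$.

**Algorithm 1 (OptComplete).**

1. Choose $s_1\in S_k^p$ at random. Set $\eta_1=0$, $L_0=0$ and $t=1$.
2. If $\eta_t\ge c(s_t)$, stop and output $s_t$.
3. Draw a fresh sample, with sampled cost $\tilde c_t$, and form the cut $\ell_t(s)=\tilde c_t(s_t)+\nabla\tilde c_t(s_t)^T(s-s_t)$.
4. Let $s_{t+1}$ minimize the model $L_t$ over $S_k^p$, with ties broken by a fixed rule, and set $\eta_{t+1}=L_t(s_{t+1})$. Increase $t$ by one and return to line 2.

The *original* algorithm (Algorithm 2 of BL) takes $\tilde\gamma=\gamma$ and $L_t=\max\{0,\ell_1,\dots,\ell_t\}$. We use the true gradient of $\tilde c_t$; the displayed formula of BL omits a factor $-\gamma$. The *corrected* algorithm differs in two respects.

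- **(C1)** It takes $\tilde\gamma=\gamma m/f$, so that sampling columns does not change the weight of the penalty.
- **(C2)** At the visited points $s\in\{s_1,\dots,s_t\}$, it sets $L_t(s)=c(s)$.

The values in (C2) have already been computed in line 2. To minimize the corrected model, one adds the constraints $s_\tau^Ts\le k-1$, $\tau\le t$, to the usual master problem and compares the result with the best visited point.

We write $T$ for the number of steps, that is, of cuts generated. If $T<\infty$, the output is $s_{T+1}$.

### 3.2. Main Theoretical Results

We normalize $|A_{ij}|\le1$ on $\Omega$. Some normalization is implicit in (2), because scaling $A$ changes $a$ but not the iterates. For general $A$, the exponents in Theorems 2 and 3 are divided by $\max_\Omega|A_{ij}|^4$.

Fix an optimal solution $(s^*,U^*)$ of (1), with value $c^*$. Let $\Delta>0$ be the least value of $c(s)-c^*$ over the nonoptimal $s\in S_k^p$. If every point is optimal, only termination needs proof.

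**Definition 1.** A number $a\ge0$ is a *convexity parameter* of a function $h$ if

$$
h(s')\ge h(s)+\nabla h(s)^T(s'-s)+\frac{a^2}2\|s'-s\|^2\qquad\text{for all }s,s'\in S_k^p.
$$

BL take the largest such number. Since $T$ is random, we read (2) as a bound on the probability of stopping wrongly within $C$ steps, for each fixed $C$. Our main result is the following.

**Theorem 2.** *Let $a$ be a convexity parameter of the sampled functions $\alpha_i^F$. For all $f$ and $g$, the corrected algorithm stops after $T\le\binom pk$ steps, and for every integer $C\ge1$,*

$$
\mathbb P(T\le C\text{ and the output is not optimal})\le\mathbb E[\min(T,C)]\,e^{-2g(a^2+\Delta)^2}\le Ce^{-2a^4g}.
$$

Appendix A gives the proof. This yields (2) with $D=2$, and without the factors $k$ and $p+k$. Letting $C\to\infty$ bounds the overall failure probability by $\mathbb E[T]e^{-2g(a^2+\Delta)^2}$. The bound decays exponentially in $g$ even when $a=0$, as happens if some list $F$ misses all the observed entries of a row.

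The same argument applies to the original algorithm, at the price of the bias

$$
\beta=\Big(\frac1{f\tilde\gamma}-\frac1{m\gamma}\Big)\frac{\|U^*\|_F^2}{n}.
$$

This quantity vanishes under (C1), and also when $f=m$. We write $x_+=\max(x,0)$.

**Theorem 3.** *Let $a$ be a convexity parameter of the sampled functions of the original algorithm. For all $f$, $g$ and $C$, that algorithm satisfies:*

*(a) $\mathbb P(T\le C\text{ and no iterate is optimal})\le C\exp\big(-2g(a^2+\Delta-\beta)_+^2\big)$.*

*(b) $\mathbb P(T\le C\text{ and the output is not optimal})\le C\exp\big(-2g(\Delta-\beta)_+^2\big)$.*

*(c) If $f=m$, then $\mathbb E[T]<\infty$.*

This is also proved in Appendix A. If $\beta\le a^2/2$, part (a) gives the failure bound in (2) with $D=1/2$, provided that "finds" means "visits". Keeping the best iterate costs nothing, because line 2 evaluates every iterate.

The statement of BL attaches $a$ to the sampled functions, as we have done. Their definition and proof attach it to $c$. For completeness we treat this reading too. Here we need a condition on $f$, and the constant depends on $\gamma m$.

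**Proposition 1.** *Let $|B_{ij}|\le1$ and $\lambda=\gamma m$, and let $a>0$ be a convexity parameter of $c$. Suppose that every $F_i$ is the full set of columns, or that $f\ge16\lambda^2(2+\sqrt{\lambda k})^2/a^4$. Then the event in Theorem 2 has probability at most*

$$
C\exp\Big(-\frac{a^4g}{2(1+\lambda)^2}\Big).
$$

*In the first case, the same bound holds for the event in Theorem 3(a).*

Appendix B gives the proof, which is not needed for Theorems 2 and 3.

### 3.3. Sampling Size

Taking $C=\binom pk\le p^k$ in Theorem 2, the corrected algorithm succeeds with probability at least $1-\epsilon$ once

$$
g\ge\frac{k\log p+\log(1/\epsilon)}{2(a^2+\Delta)^2},
$$

for any $f\ge1$. For the original algorithm, extra rows cannot compensate for too few columns. The condition $\beta\le a^2/2$ holds if $f\ge2\|U^*\|_F^2/(n\gamma a^2)$.

## 4. Synthetic Counterexamples

In this section, we show why the statement of BL must be changed. Throughout, $k=1$, $p=2$, $\gamma=1$, and all entries are observed. The feasible points are the unit vectors $e_1,e_2$, and the columns of $B$ are $b^1,b^2$.

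**Example 1: a wrong output with probability one.** Let $m=12$ and $f=1$, and let every entry of $A$ be $1$. Take $b^1=(\frac12,\dots,\frac12)$ and $b^2=(1,\dots,1,-1)$. Then $c(e_1)=\frac14<c(e_2)=\frac{14}{39}$. In the original algorithm every sampled function equals $1/(1+s_1/4+s_2)$, so the cuts are deterministic:

| | value at $e_1$ | value at $e_2$ |
|---|---|---|
| cut made at $e_1$ | $4/5$ | $8/25$ |
| cut made at $e_2$ | $11/16$ | $1/2$ |

Started at $e_2$, the algorithm stays there and stops, since $\frac12\ge\frac{14}{39}$. Started at $e_1$, it moves to $e_2$, makes a second cut because $\frac8{25}<\frac{14}{39}$, and stops at $e_2$. Thus $T\le2$ and the output is always wrong.

By the table, $a^2=\frac9{80}$ is admissible for the sampled functions. It is also admissible for $c$, by (3), because the residuals at $e_1$ and $e_2$ have last coordinates $\frac14$ and $\frac{23}{13}$. Nothing here depends on $n$ or $g$, while (2) tends to $1$ as they grow. So the theorem fails under both readings of $a$. With (C2) alone, a run started at $e_2$ still stops there without visiting $e_1$.

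The step of BL that fails is Proposition 3 in their Appendix B, which claims concentration about values that need not be the means. Averaging over rows does not remove the bias caused by sampling columns.

**Example 2: no termination.** Let $m=2$ and $f=1$, and let every row of $A$ be $(1,-1)$. Take $b^1=(1,1)$ and $b^2=(\frac12,\frac12)$. Both features are orthogonal to the rows, so $c(e_1)=c(e_2)=1$. Every sampled function equals $1/(1+\tilde\gamma(s_1+s_2/4))$, which is less than $1$ at both points, and the cuts lie below it. Without (C2) we have $\eta_t<1$ forever, whether or not (C1) is used. The termination theorem cited by BL concerns exact cuts.

**Example 3: a wrong output without column sampling.** Let $m=2$ and $B=I$, and always use both columns, so that (C1) has no effect. Let $g$ be odd, $n=2g$ and $\delta=1/(4g)$. Row $i$ of $A$ is $\sqrt{w_i}\,(1,\sqrt{1-\delta})$, where half of the $w_i$ equal $1$ and half equal $\frac34$. Then $\alpha_i^F=w_i\psi$ and $c=\frac78\psi$, where

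$$
\psi(s)=\frac12\Big(\frac1{1+s_1}+\frac{1-\delta}{1+s_2}\Big),\qquad \frac12<\psi(e_1)=\frac34-\frac\delta2<\psi(e_2)=\frac34-\frac\delta4.
$$

The tangent to $\psi$ at either point is at most $\frac38$ at the other. Hence $a^2=\frac3{32}$ is admissible under both readings, and the original algorithm makes its first two cuts at different points. After that, $L_2(e_j)=\omega_j\psi(e_j)$, where $\omega_1,\omega_2$ are independent sample means of the $w_i$.

Suppose that $\omega_1>\omega_2>\frac78$. Then $\omega_1/\omega_2\ge1+\delta>\psi(e_2)/\psi(e_1)$, so the algorithm stops at the nonoptimal point $e_2$ with $T=2$. Each $\omega_j$ is symmetric about $\frac78$ and never equals it, and $\mathbb P(\omega_1=\omega_2)\to0$ as $g\to\infty$. The probability of this event therefore tends to $\frac18$, contradicting (2).

The step that fails here is the assumption $\|s^*-s_t\|\ge1$ in Appendix D of BL. A cut made at $s^*$ itself has no convexity margin.

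## 5. Conclusions

The guarantee for OptComplete rests on a one-sided bound for the sampled cost at one optimal point. With a rescaled penalty and exact values at visited points, this gives the full conclusion of BL with a better exponent. Without these corrections the statement is false, and Theorem 3 gives a replacement. Our analysis uses the exact stopping test printed by BL, and does not cover variants in which that test is also sampled.

## Appendix A. Proof of Theorems 2 and 3

The only external result we use is the following.

**Proposition 2 (Hoeffding 1963, inequality (4.16) and Theorem 4).**

*(i) If $Y$ takes values in an interval of length $R$, then $\mathbb Ee^{\theta(Y-\mathbb EY)}\le e^{\theta^2R^2/8}$ for all $\theta\ge0$.*

*(ii) Let $\Sigma$ and $\Sigma'$ be sums of $g$ uniform draws from a finite list of real numbers, without and with replacement respectively. Then $\mathbb Eh(\Sigma)\le\mathbb Eh(\Sigma')$ for every continuous convex $h$.*

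The usual tail bound follows for our two-stage samples. Let $Y(i,F)$ take values in an interval of length $R$, let $\bar Y=\frac1g\sum_{i\in G}Y(i,F_i)$, and put $\kappa_i=\log\mathbb E_Fe^{\theta Y(i,F)}$. Conditioning on $G$, and then applying (ii) and (i), we obtain

$$
\mathbb Ee^{\theta g\bar Y}=\mathbb E\exp\sum_{i\in G}\kappa_i\le\Big(\frac1n\sum_{i=1}^ne^{\kappa_i}\Big)^g\le e^{\theta g\mathbb EY+g\theta^2R^2/8}.
$$

Markov's inequality with $\theta=4x/R^2$ gives

$$
\mathbb P(\bar Y\ge\mathbb EY+x)\le e^{-2gx^2/R^2}\qquad(x\ge0).\tag{A1}
$$

**The sampled cost at $s^*$ is rarely large.** Let $u_i$ be row $i$ of $U^*$, written as a column, and let $r_i=y_i-B_i\operatorname{Diag}(s^*)u_i$. Using $u_i$ as a candidate in (4) gives

$$
\alpha_i^F(s^*)\le\frac1f\sum_{j\in F}r_{ij}^2+\frac{\|u_i\|^2}{f\tilde\gamma}.\tag{A2}
$$

Over uniform $i$ and $F$, the right side has mean $c^*+\beta$. Also $0\le\alpha_i^F\le1$, because $0\le\phi\le\|y\|^2\le f$. By (A1),

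$$
\mathbb P\big(\tilde c(s^*)\ge c^*+x\big)\le q(x):=e^{-2g(x-\beta)_+^2}.
$$

The event $\{T\ge t\}$ is determined before sample $t$ is drawn. Therefore

$$
\mathbb P\big(\tilde c_t(s^*)\ge c^*+x\text{ for some }t\le\min(T,C)\big)\le\sum_{t=1}^C\mathbb P(T\ge t)\,q(x)=\mathbb E[\min(T,C)]\,q(x).\tag{A3}
$$

**A wrong output forces it to be large.** Suppose that either algorithm stops at a nonoptimal point. By lines 2 and 4,

$$
c^*+\Delta\le c(s_{T+1})\le\eta_{T+1}\le L_T(s^*).\tag{A4}
$$

In particular $L_T(s^*)>c^*\ge0$. So $L_T(s^*)=\ell_t(s^*)$ for some $t\le T$, and under (C2) the point $s^*$ was never visited. Averaging Definition 1 over the sample gives

$$
\tilde c_t(s^*)\ge\ell_t(s^*)+\frac{a^2}2\|s^*-s_t\|^2\ge c^*+\Delta+\frac{a^2}2\|s^*-s_t\|^2.
$$

In the events of Theorems 2 and 3(a) we have $s_t\ne s^*$, so $\|s^*-s_t\|^2\ge2$. Both bounds follow from (A3) with $x=\Delta+a^2$, where $\beta=0$ in Theorem 2. Theorem 3(b) follows with $x=\Delta$.

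**Termination.** Under (C2), returning to a visited point gives $\eta_t=c(s_t)$ and ends the run. Hence $s_1,\dots,s_T$ are distinct and $T\le\binom pk$.

For Theorem 3(c), let $f=m$. With positive probability every $F_i$ lists each column once, and conditionally on this $\tilde c(s)$ has mean $c(s)$. Thus $\pi=\min_s\mathbb P(\tilde c(s)\ge c(s))>0$. After a step with $\tilde c_t(s_t)\ge c(s_t)$, any return to $s_t$ ends the run. So there are at most $\binom pk$ such steps, while their expected number is at least $\pi\,\mathbb E[T]$. $\square$

## Appendix B. Proof of Proposition 1

In all cases considered, $\tilde\gamma=\lambda/f$. Fix $s\ne s^*$ in $S_k^p$. The vector $s^*-s$ has $d\ge1$ entries equal to $1$ and $d$ entries equal to $-1$. Put

$$
Y(i,F)=\alpha_i^F(s)+\nabla\alpha_i^F(s)^T(s^*-s).
$$

Let $H$, $M$ and $\tilde r$ be the matrices and residual of Section 2 for $\alpha_i^F$ at $s$, and let $\tilde z=H^T\tilde r/f$. Then $\partial_j\alpha_i^F(s)=-\lambda\tilde z_j^2$, and $|\tilde z_j|\le1$ by Cauchy–Schwarz. Hence $-d\lambda\le Y\le\alpha_i^F(s^*)\le1$, an interval of length at most $d(1+\lambda)$.

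We claim that $\mathbb EY\le c^*-da^2/2$. Given the claim, (A1) shows that a fresh cut at $s$ exceeds $c^*$ at $s^*$ with probability at most $\exp(-a^4g/(2(1+\lambda)^2))$. By (A4) and the lines following it, failure requires such a cut at some $s_t\ne s^*$. Conditioning on the past and summing over $t\le C$ proves the proposition.

If all columns are used, then $\mathbb EY=c(s)+\nabla c(s)^T(s^*-s)\le c^*-da^2$, and the claim holds.

Otherwise, fix $i$. Let $r$ be its full residual at $s$, and let $r_F$ be the restriction of $r$ to $F$. Put

$$
S=\operatorname{Diag}(s),\qquad z=B_i^Tr/m,\qquad \xi=H^Tr_F/f-z.
$$

Then $|z_j|\le1$, and $\partial_jc(s)$ is the average of $-\lambda z_j^2$ over the rows. Each $\xi_j$ is a centered sample mean, so $\mathbb E\xi_j^2\le\|r\|^2/(mf)\le1/f$.

From $y_i=r+\lambda B_iSz$ we get $M(r_F-\tilde r)=\lambda HS\xi$. The singular values of $M^{-1}HS$ have the form $\sigma/(1+\lambda\sigma^2/f)\le\frac12\sqrt{f/\lambda}$. It follows that

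$$
|\tilde z_j-z_j|\le|\xi_j|+\frac{\|r_F-\tilde r\|}{\sqrt f}\le|\xi_j|+\frac{\sqrt\lambda}2\|S\xi\|.
$$

We take expectations, use $|\tilde z_j^2-z_j^2|\le2|\tilde z_j-z_j|$, and average over $i$ to obtain

$$
\big|\mathbb E\,\partial_j\alpha_i^F(s)-\partial_jc(s)\big|\le\frac{\lambda(2+\sqrt{\lambda k})}{\sqrt f}\le\frac{a^2}4.
$$

Finally, the argument for (A2), applied at $s$, gives $\mathbb E\alpha_i^F(s)\le c(s)$. Therefore

$$
\mathbb EY\le c(s)+\nabla c(s)^T(s^*-s)+2d\cdot\frac{a^2}4\le c^*-\frac{da^2}2.\qquad\square
$$
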